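\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Convergence Proof for the Quotient Regularization Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quotient regularization model adds a least-squares term to the ratio of two convex, absolutely one-homogeneous functionals. The main theorem of Wang, Aujol, Gilboa and Lou on this model says that bounded iterates of a fully implicit scheme accumulate at a stationary point. We derive this from a single inequality, used twice. The proof needs no estimate on the step lengths, no optimality condition for the nonconvex subproblem, and no nonsmooth quotient rule. It also covers limits at which the denominator vanishes. The original statement contains a further clause on the subgradients of the numerator. We show that this clause is false as printed, and prove it with the index shifted by one.
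\end{abstract}

\section{Introduction}

We study the quotient regularization model
\begin{equation}\label{eq:model}
\min_u\ G(u):=R(u)+D(u),\qquad R(u)=\frac{J(u)}{H(u)},\quad D(u)=\frac\lambda2\|Au-f\|^2,
\end{equation}
where $\lambda>0$, $A$ is linear, and $\|\cdot\|$ is the Euclidean norm. The functionals $J$ and $H$ are convex and absolutely one-homogeneous, that is, $J(\alpha u)=|\alpha|J(u)$ for all real $\alpha$, and likewise for $H$. Their common finite-dimensional domain is therefore a linear space, which we identify with $\mathbb R^n$. Thus $J$ and $H$ are seminorms, and in particular nonnegative and continuous. Examples are the $L_1/L_2$ ratio \cite{rahimi} and the $L_1/S_K$ ratio \cite{li} in sparse recovery, and $L_1/L_2$ on the gradient in imaging \cite{grad}.

Wang, Aujol, Gilboa and Lou \cite{wagl} analyzed a fully implicit scheme for \eqref{eq:model}, which produces iterates $u^k$ and subgradients $q^k\in\partial H(u^k)$. Their main result \cite[Theorem 3]{wagl} also involves subgradients $p^k\in\partial J(u^k)$, which the scheme does not use. It asserts that if $\{u^k\}$ is bounded, then a subsequence of $(u^k,p^k,q^k)$ tends to a solution of
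\begin{equation}\label{eq:stat}
p^*\in\partial J(u^*),\quad q^*\in\partial H(u^*),\quad
0=\lambda A^T(Au^*-f)+\frac{p^*-R(u^*)q^*}{H(u^*)}.
\end{equation}
Their proof first shows that $\sum\|u^{k+1}-u^k\|^2<\infty$. It then applies a quotient rule to the nonsmooth, nonconvex subproblem and takes limits in the resulting equation. That last step tacitly assumes that $H(u^*)>0$ and that $q^k$ and $q^{k+1}$ have the same limit. Either assumption can fail. We know of no other proof for this scheme. Other algorithms for nonsmooth ratios are analyzed in \cite{bc,zl,zzl}.

Our proof combines two known ideas. The first is to take limits in the inequality that defines a majorization--minimization step, as in Razaviyayn, Hong and Luo \cite[Theorem 1]{rhl}. Their theorem does not apply here. It requires a majorant that is continuous in the current iterate and has the same directional derivatives there as the objective, and both properties can fail at a kink of $H$. The second idea is to clear the denominator, following Dinkelbach \cite{dink}, and to read stationarity from the convex function $J-r\langle q,\cdot\rangle$. Hein and B\"uhler \cite{hb} use this function for quotients without a data term. The decrease of $G$ along the scheme is already in \cite{wagl}.

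This note makes three contributions.
\begin{enumerate}
\item We give a short proof of \eqref{eq:stat} at every cluster point, with no added hypothesis (Theorem~\ref{thm:main}). The equation is multiplied through by $H(u^*)$, so that it remains meaningful when $H(u^*)=0$.
\item We show that $p^*$ cannot in general be obtained as the limit of $p^k$, however $p^k\in\partial J(u^k)$ is chosen (Proposition~\ref{prop:counter}). This clause of the original statement therefore has to change.
\item We prove the clause with $p^{k+1}$ in place of $p^k$ whenever \eqref{eq:stat} is defined, and exactly as printed if $H$ is also differentiable at $u^*$ (Proposition~\ref{prop:shift}).
\end{enumerate}

Section~\ref{sec:scheme} recalls the scheme, Section~\ref{sec:analysis} contains the proofs, and Section~\ref{sec:examples} gives the counterexamples. Section~\ref{sec:end} concludes.

\section{The fully implicit algorithm}\label{sec:scheme}

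Fix $\beta>0$. Given $u^k$, put $r_k=R(u^k)$ and choose any $q^k\in\partial H(u^k)$. The scheme \cite[(23)]{wagl} is
\begin{equation}\label{eq:scheme}
u^{k+1}\in\arg\min_u\left\{\frac{J(u)-r_k\langle q^k,u\rangle}{H(u)}+D(u)+\frac\beta2\|u-u^k\|^2\right\}.
\end{equation}
The admissible points are those with $H(u)>0$, together with the origin, where quotients are read as $0/0:=0$. Excluding the origin would change nothing below. As in \cite{wagl}, a sequence of admissible points satisfying \eqref{eq:scheme} is taken as given.

Adding the constant $r_k$ to the objective shows that $u^{k+1}$ minimizes
\begin{equation}\label{eq:M}
M_k(u)=G(u)+r_k\left(1-\frac{\langle q^k,u\rangle}{H(u)}\right)+\frac\beta2\|u-u^k\|^2.
\end{equation}

\section{Mathematical analysis}\label{sec:analysis}

Section~\ref{sec:conv} contains the whole proof of stationarity. The other two subsections are supplements, on the vectors $p^k$ and on the boundedness hypothesis.

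\subsection{Convergence to a stationary point}\label{sec:conv}

We start from the standard description of the subgradients of a seminorm.

\begin{lemma}\label{lem}
We have $q\in\partial H(u)$ if and only if $\langle q,v\rangle\le H(v)$ for all $v$, with equality at $v=u$. In that case $\|q\|\le L:=\max_{\|v\|=1}H(v)$.
\end{lemma}

\begin{proof}
The inclusion says that $u$ minimizes $H-\langle q,\cdot\rangle$, and the minimum of a positively homogeneous function can only be $0$. For the bound, take $v=q$.
\end{proof}

\begin{theorem}\label{thm:main}
If $\{u^k\}$ is bounded, then $(u^k,q^k)$ has a convergent subsequence. Along any subsequence with $(u^k,q^k)\to(u^*,q^*)$, the numbers $r_k$ have a limit $r$, and
\[
q^*\in\partial H(u^*),\qquad
p^*:=r\,q^*-H(u^*)\,\lambda A^T(Au^*-f)\in\partial J(u^*).
\]
In particular, if $H(u^*)>0$, then $r=R(u^*)$ and \eqref{eq:stat} holds.
\end{theorem}

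\begin{proof}
Lemma~\ref{lem} gives the subsequence and $q^*\in\partial H(u^*)$. It also gives $M_k\ge G$ and $M_k(u^k)=G(u^k)$. Hence
\begin{equation}\label{eq:key}
G(u^{k+1})\le M_k(u^{k+1})\le M_k(v)\qquad\text{for every admissible }v.
\end{equation}

First take $v=u^k$. Then $G(u^k)$ is nonincreasing, so the whole sequence $G(u^k)$ has a limit $\ell\ge0$. Along the subsequence, $r_k\to r:=\ell-D(u^*)\ge0$.

Next fix $v$ with $H(v)>0$. Take the limit of \eqref{eq:key} along the subsequence, substitute $\ell=r+D(u^*)$, and multiply by $H(v)$:
\begin{equation}\label{eq:limit}
\varphi(v):=J(v)-r\langle q^*,v\rangle\ \ge\
H(v)\Big(D(u^*)-D(v)-\frac\beta2\|v-u^*\|^2\Big).
\end{equation}
This also holds if $H(v)=0$, since then $\langle q^*,v\rangle\le0$.

The function $\varphi$ is convex, and $\varphi(u^*)=0$ because $J(u^k)=r_k\langle q^k,u^k\rangle$ for all $k$. For every $d$, convexity and \eqref{eq:limit} therefore give
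\[
\varphi(u^*+d)\ \ge\ \lim_{t\downarrow0}\frac{\varphi(u^*+td)}{t}\ \ge\ -H(u^*)\langle\nabla D(u^*),d\rangle .
\]
Since $\nabla D(u^*)=\lambda A^T(Au^*-f)$, this says $J(u^*+d)\ge J(u^*)+\langle p^*,d\rangle$.
\end{proof}

\noindent\textbf{Remark.} The point $u^{k+1}$ enters the limit only through the number $G(u^{k+1})$. This is why consecutive iterates and consecutive subgradients never have to be compared. The proof is valid even for $\beta=0$.

\subsection{Subgradients of the numerator}

Theorem~\ref{thm:main} gives $p^*$ by a formula. It is also a limit of subgradients of $J$, provided $q^k$ is paired with the next iterate. The same pairing is familiar from the difference-of-convex algorithm \cite{dca}. We use the classical formula
$J'(x;d)=\max_{p\in\partial J(x)}\langle p,d\rangle$
for the one-sided directional derivative of a finite convex function \cite[Theorem 23.4]{rock}.

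\begin{proposition}\label{prop:shift}
In Theorem~\ref{thm:main}, suppose $H(u^*)>0$. Then there are $p^{k+1}\in\partial J(u^{k+1})$ such that $(u^{k+1},p^{k+1},q^k)\to(u^*,p^*,q^*)$ along the subsequence. If $H$ is differentiable at $u^*$, then also $(u^{k+1},p^{k+1},q^{k+1})\to(u^*,p^*,q^*)$.
\end{proposition}

\begin{proof}
Write $x=u^{k+1}$. By \eqref{eq:M} and \eqref{eq:key},
$\frac\beta2\|x-u^k\|^2\le G(u^k)-G(x)\to0$. So $x\to u^*$ along the subsequence, $H(x)>0$ eventually, and
\begin{align*}
c_k&:=\big(J(x)-r_k\langle q^k,x\rangle\big)/H(x)\to0,\\
w^k&:=r_kq^k-H(x)\big(\nabla D(x)+\beta(x-u^k)\big)\to p^*.
\end{align*}
Let $p^{k+1}$ be the point of $\partial J(x)$ nearest to $w^k$, and let $d=w^k-p^{k+1}$. Then $J'(x;d)=\langle p^{k+1},d\rangle$. Since $x$ minimizes $M_k$,
\[
0\le H(x)M_k'(x;d)=-\|d\|^2-c_kH'(x;d)\le-\|d\|^2+L|c_k|\,\|d\|.
\]
Thus $\|d\|\le L|c_k|$, and $p^{k+1}\to p^*$. Finally, by Lemma~\ref{lem}, the $q^{k+1}$ are bounded and can accumulate only in $\partial H(u^*)$. This set is $\{q^*\}$ when $H$ is differentiable at $u^*$.
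\end{proof}

\noindent\textbf{Remark.} The last assertion is the conclusion of \cite[Theorem 3]{wagl} as printed. It applies to both $L_1/L_2$ models, whose denominators are differentiable wherever they are positive. The proposition also holds for the particular $p^{k+1}$ used in \cite{wagl}. With the signs of its two terms containing $q^k$ corrected, the optimality condition there reads $p^{k+1}=w^k+c_k\tilde q$ with $\tilde q\in\partial H(x)$, so again $\|p^{k+1}-w^k\|\le L|c_k|$.

\subsection{Boundedness of the iterates}

The boundedness hypothesis is motivated in \cite[Section 3.2]{wagl} by two corollaries about a continuous flow. Their analogues for the scheme itself follow from \eqref{eq:key}, as does a criterion for $H(u^*)>0$.

\begin{corollary}
The sequence $\{u^k\}$ is bounded if its orthogonal projection onto $\operatorname{Ker}A$ is bounded, and in particular if $A$ is injective. If $G(u^0)<D(v)$ whenever $H(v)=0$, then $H(u^*)>0$ at every cluster point.
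\end{corollary}

\begin{proof}
We have $D(u^k)\le G(u^k)\le G(u^0)$. Hence $Au^k$ is bounded, and so is the component of $u^k$ in $(\operatorname{Ker}A)^\perp$. Also $D(u^*)\le G(u^0)$ at every cluster point.
\end{proof}

\section{Counterexamples}\label{sec:examples}

Our statements differ from the original one in two places, and both changes are forced. Nothing in this section is used in the proofs above.

\subsection{A vanishing denominator}

Take $n=1$, $J=H=|\cdot|$, $A=1$, $f=0$ and $\beta=\lambda=u^0=1$. The quotient in \eqref{eq:scheme} equals $0$ for $u\ge0$ and $2$ for $u<0$, so $u^k=2^{-k}$. The iterates are bounded, but at their limit \eqref{eq:stat} divides by zero.

\subsection{Oscillating subgradients}

\begin{proposition}\label{prop:counter}
There are norms $J,H$ on $\mathbb R^3$, data $A,f,\beta,\lambda$, and a sequence generated by \eqref{eq:scheme} with the following properties. The iterates converge to a point $u^*$ with $H(u^*)=1$. The minimizer in \eqref{eq:scheme} and the subgradients $p^k\in\partial J(u^k)$, $q^k\in\partial H(u^k)$ are unique at every step. No cluster point of $(u^k,p^k,q^k)$ satisfies \eqref{eq:stat}.
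\end{proposition}

\begin{proof}
We prescribe the sequences and build the norms from them. Take $A=I$, $f=(0,0,1)$ and $\beta=\lambda=1$. For $k\ge-1$ set
\[
t_k=2^{-k-2},\quad r_k=1+t_k^2,\quad u^k=(0,t_k,1),\quad q^k=\big((-1)^k,\,2t_k,\,1-t_k^2\big).
\]
For $k\ge0$ set
\[
\varepsilon_k=\frac{r_{k-1}}{r_k}-r_k=\frac{2t_k^2-t_k^4}{1+t_k^2}\in(0,2t_k^2),
\qquad p^k=r_{k-1}q^{k-1}-\varepsilon_kq^k .
\]
Define $J(u)=\sup_{j\ge0}|\langle p^j,u\rangle|$ and $H(u)=\sup_{j\ge0}|\langle q^j,u\rangle|$. Each family of vectors is bounded, accumulates at $(\pm1,0,1)$, and has nonzero second coordinates. So each spans $\mathbb R^3$, and $J$ and $H$ are norms.

\emph{The subgradients.} Let $j,k\ge0$ and $\delta=t_k-t_j$. Direct computation gives
\[
\langle q^j,u^k\rangle=r_k-\delta^2,\qquad
\langle p^j,u^k\rangle=r_j^2+(4t_jr_j+e_j)\delta,
\]
where $e_j=12t_j^3-2t_j\varepsilon_j\in(0,\frac34t_j)$. Both products are positive, as $t_j\le\frac14$ and $|\delta|\le\frac14$. The function $(1+t^2)^2$ has second derivative at least $4$, so
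$r_k^2\ge r_j^2+4t_jr_j\delta+2\delta^2$.
If $j\ne k$, then $|\delta|\ge\frac12\max(t_j,t_k)$, and hence $e_j\le\frac32|\delta|$. Therefore
\[
\langle q^j,u^k\rangle\le r_k-\tfrac14t_k^2,\qquad
\langle p^j,u^k\rangle\le r_k^2-\tfrac12\delta^2\le r_k^2-\tfrac18t_k^2\qquad(j\ne k).
\]
For $j=k$ the two products are $r_k$ and $r_k^2$. The gaps are uniform in $j$, so $H=\langle q^k,\cdot\rangle$ and $J=\langle p^k,\cdot\rangle$ near $u^k$. Thus $\partial H(u^k)=\{q^k\}$, $\partial J(u^k)=\{p^k\}$ and $R(u^k)=r_k$.

\emph{The scheme.} For $u\ne0$,
\[
\frac{J(u)-r_k\langle q^k,u\rangle}{H(u)}
\ge\frac{\langle p^{k+1}-r_kq^k,u\rangle}{H(u)}
=-\varepsilon_{k+1}\frac{\langle q^{k+1},u\rangle}{H(u)}\ge-\varepsilon_{k+1},
\]
with equality at $u^{k+1}$. At the origin the quotient is $0$. The remaining terms of \eqref{eq:scheme} have the unique minimizer $(u^k+f)/2=u^{k+1}$. Hence $u^{k+1}$ is the unique solution of \eqref{eq:scheme}.

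\emph{The limit.} We have $u^k\to u^*=f$ and $J(u^*)=H(u^*)=1$, so \eqref{eq:stat} requires $p^*=q^*$. However, $\|p^k-q^k\|\to2$.
\end{proof}

\section{Conclusions}\label{sec:end}

The fully implicit scheme minimizes a majorant of $G$ at each step. The resulting inequality \eqref{eq:key} gives descent when tested at the current iterate, and stationarity in the limit when tested at a fixed point of the space. The limiting subgradient of $J$ is explicit, and it is approached at the iterates $u^{k+1}$ but not always at $u^k$. Like the theorem of \cite{wagl}, these results concern the fully implicit scheme. They do not cover the semi-implicit scheme used in the computations of that paper.

\end{document}
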